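# Half a Bit per Doubling of Width: The Minimax Cost of Floating-point Quantization in Matrix Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The theoretical advantage of Muon rests on spectral-norm guarantees that do not depend on the size of the weight matrix. We show that these guarantees cannot survive entrywise rounding at a fixed precision, for Muon or for any other algorithm. Suppose that the gradients of an $r\times n$ matrix, $r\le n$, are stochastically rounded to $b$ mantissa bits. Once the number of parameters exceeds $L\Delta/\epsilon^2$ by a logarithmic factor, the minimax number of samples needed to reach an $\epsilon$-stationary point is
$$\Theta\big((1+4^{-b}r)\,L\Delta\sigma^2/\epsilon^4\big).$$
Under round-to-nearest, $\log_2(\sigma/\epsilon)+\frac12\log_2r\pm O(1)$ bits are necessary and sufficient to reach accuracy $\epsilon$ at all. Both statements hold in every fixed orthonormal basis. We also give a convex problem on which momentum rounding makes Muon diverge at width $8\cdot4^b$, while Adam never increases the loss. Finally, we show that the obstruction comes from the format: a graded singular-vector format restores the optimal complexity with a constant number of bits per parameter at every width.

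## 1 Introduction

Language models are being trained with wider layers and with shorter number formats at the same time. Matrix optimizers such as Muon (Jordan et al., 2024) are attractive in this regime because their complexity in spectral geometry has no explicit dimension factor. With smoothness $L$, initial gap $\Delta$ and noise level $\sigma$, Muon needs on the order of
$$N_*:=L\Delta\sigma^2/\epsilon^4$$
samples, while SGD can need $r^2$ times more (Tao et al., 2026). This comparison assumes exact arithmetic.

Tang, Li and Zou (2025) analyzed Adam and Muon under floating-point quantization. Their sufficient conditions on the mantissa length depend on the training horizon and are weaker for Muon, which suggests that Muon is the more robust optimizer. However, the constant multiplying their quantization terms absorbs powers of the width, and they give no lower bounds. Experiments point in both directions. Eight-bit Muon states work well (Gupta et al., 2025), whereas plain four-bit states leave a loss gap that grows with model size (Su et al., 2026). This raises a basic scaling question: can the same precision be kept as the model gets wider?

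**This paper.** We answer this question up to absolute constants, over all randomized algorithms and for the actual rounding rules. Our contributions are the following.

- We determine the minimax complexity under stochastic rounding (Theorem 4.4). Keeping the full-precision complexity requires half a mantissa bit for each doubling of the width, and each missing bit costs a factor of four in samples. No fixed rotation helps. At large widths, fresh randomized Hadamard transforms do not help either (Proposition 4.6).
- We determine the precision threshold under round-to-nearest (Theorem 4.5). Below it, no number of samples is enough. We also show that rounding only the momentum makes Muon diverge on wide matrices (Theorem 4.7).
- We construct a format whose nuclear-norm error does not grow with the width. With gradients and momentum stored in it, Muon attains the optimal complexity at a precision independent of width, horizon and target accuracy (Theorems 4.8 and 4.9).

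| Gradient format | Sample complexity | Mantissa bits for $\Theta(N_*)$ samples |
|---|---|---|
| Fixed basis, stochastic rounding | $\Theta((1+4^{-b}r)N_*)$ | $\frac12\log_2r\pm O(1)$ |
| Fixed basis, round-to-nearest | infinite below the threshold | $\log_2\frac\sigma\epsilon+\frac12\log_2r\pm O(1)$ |
| Graded, stochastic rounding | $\Theta(N_*)$ | $O(1)$ on average |

**Notations.** Matrices are $r\times n$ with $r\le n$. We call $r$ the width and put $D=rn$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|\cdot\|$ is the Euclidean norm. If $A=USV^\top$ is a compact SVD, then $\operatorname{polar}(A)=UV^\top$. We write $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Related Work

**Complexity in spectral geometry.** Muon has been analyzed under spectral smoothness by Shen et al. (2025) and others. We use the problem class of Tao et al. (2026), whose covariance condition also appears in An et al. (2025). Tao et al. prove matching bounds for Muon and for SGD as specific algorithms. Under weaker scalar moment conditions, dimension factors are unavoidable even without rounding (Hübler et al., 2026; Zhang and Lin, 2026). In our class, the dimension factor is created entirely by rounding.

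**Low-bit Muon.** GRASP (Wu et al., 2026) and MuonQ (Su et al., 2026) store the leading singular components separately from the rest. Our format builds on this idea and adds a precision schedule that gives a worst-case guarantee. Graded bit allocation is classical in transform coding (Huang and Schultheiss, 1963), and related decompositions are used to cover Schatten balls (Hinrichs et al., 2017). Our divergence example uses the known stalling of rounded moving averages (Xu et al., 2025; Topollai and Choromanska, 2026).

**Lower bounds under quantization.** Mayekar and Tyagi (2020) and Kim (2026) study convex problems in which each gradient may be encoded arbitrarily within a bit budget. Their bounds show no penalty once the budget is a constant number of bits per coordinate, which is the regime we study. We follow Carmon et al. (2020) and Arjevani et al. (2023) in building a function that must be solved one stage at a time. The oracle of Arjevani et al. hides the next stage completely on most queries. Stochastic rounding leaks information on every query, so a different construction is needed. The geometric source of our factor $\sqrt r$ is the absence of a good unconditional basis for the nuclear norm (Gordon and Lewis, 1974).

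## 3 Preliminaries and Problem Setup

### 3.1 Preliminaries

**Floating-point quantization.** As in Tang et al. (2025), we ignore overflow and underflow. Let $b\ge0$ be an integer and $q=2^{-b}$. The representable numbers are $0$ and $\pm2^e(1+iq)$, for integers $e$ and $0\le i<2^b$. A *cell* is an interval between consecutive representable numbers. A cell containing $x\ne0$ has length between $q|x|/2$ and $q|x|$.

Round-to-nearest (RN) returns the nearer endpoint of the cell. Stochastic rounding (SR) returns a random endpoint with mean $x$. Both satisfy $|Q(x)-x|\le q|x|$.

**Formats.** A *format* is a possibly random map from a matrix to its stored approximation. It is *unbiased* if $\mathbb E\,Q(A)=A$. Given an orthonormal basis $(E_a)_{a=1}^D$ of the matrix space, the *basis format* is
$$Q(A)=\sum_aQ(\langle A,E_a\rangle)E_a,$$
with coordinates rounded independently. This covers entrywise rounding and rounding after any fixed full or blockwise rotation. Scaling by powers of two commutes with rounding and is covered too.

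**Definition 3.1 (Distortion).** A format has distortion $\rho$ if, for every $A$, almost surely
$$\|Q(A)-A\|_F\le\rho\|A\|_*/\sqrt r.$$

This implies $\|Q(A)-A\|_*\le\rho\|A\|_*$. Every basis format has distortion $q\sqrt r$.

### 3.2 Problem Setup

We minimize $F:\mathbb R^{r\times n}\to\mathbb R$ using stochastic gradients $G(W;\xi)$. An algorithm makes $N$ adaptive queries. Each query $W$ returns $Q(G(W;\xi))$, with a fresh sample and fresh rounding. The algorithm then outputs any point $\widehat W$. It may use randomness, exact arithmetic and unlimited memory.

The *sample complexity* of a format is the least $N$ for which some algorithm guarantees $\mathbb E\|\nabla F(\widehat W)\|_*\le\epsilon$ on all problems satisfying the assumptions of Section 4.

**Optimizer.** Our upper bounds use the quantized Muon iteration of Tang et al. (2025), with exact weights. It has a gradient format $Q_G$, a momentum format $Q_M$ and batch size $B$.

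> **Algorithm 1 (Quantized Muon).** Set $W_0=0$. For $t=0,\dots,T-1$:
> 1. $G_t=\frac1B\sum_{i=1}^BQ_G(G(W_t;\xi_{t,i}))$.
> 2. $M_t=\beta Q_M(M_{t-1})+(1-\beta)G_t$ if $t\ge1$, and $M_0=G_0$.
> 3. $W_{t+1}=W_t-\eta_t\operatorname{polar}(M_t)$.

## 4 Main Results

The following assumptions define the problem class.

**Assumption 4.1 (Gradient noise).** There is a matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\sigma$ such that, for every $W$, the noise $Z=G(W;\xi)-\nabla F(W)$ satisfies $\mathbb EZ=0$ and $\mathbb EZZ^\top\preceq\Sigma^2$.

**Assumption 4.2 (Smoothness).** $\|\nabla F(W)-\nabla F(W')\|_*\le L\|W-W'\|_{\rm op}$ for all $W,W'$.

**Assumption 4.3 (Initial gap).** $F(0)-\inf F\le\Delta$.

### 4.1 Theoretical results for all algorithms

**Theorem 4.4 (Stochastic rounding).** Suppose that
$$\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\},\qquad D\ge C\,\frac{L\Delta}{\epsilon^2}\log\big((1+q^2r)N_*\big).\tag{1}$$
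For every orthonormal basis, the sample complexity of the basis format with SR is
$$\Theta\big((1+q^2r)\,N_*\big).$$
The upper bound is attained by Algorithm 1. Moreover, every format, including the identity, has sample complexity at least $cN_*$.

Condition (1) only asks for enough parameters, so square matrices are included. The penalty starts at width of order $4^b$. At fixed precision, the best possible complexity is of order $rN_*$, compared with $N_*$ for exact Muon and $r^2N_*$ for SGD. No such effect occurs in the Frobenius or entrywise $\ell_1$ norm, where entrywise rounding has relative error at most $q$ at every width.

The proof has three ingredients. A rank-one noise matrix, the *mask*, makes many coordinates large at little cost in nuclear norm, which forces coarse rounding in those coordinates. A *lock* hides a gradient with small entries and large nuclear norm beneath this rounding. A *counter* changes the key of the lock on the order of $L\Delta/\epsilon^2$ times.

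**Theorem 4.5 (Round-to-nearest).** Let $\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$, and consider any basis format with RN, for any $r\le n$. If $q\sqrt r\le c\epsilon/\sigma$, its sample complexity is at most $CN_*$. If $q\sqrt r\ge C\epsilon/\sigma$, it is infinite.

Low-precision training often combines SR with randomized Hadamard transforms (Tseng et al., 2025). Let $H_r,H_n$ be orthogonal matrices with entries $\pm r^{-1/2}$ and $\pm n^{-1/2}$. Consider the format that applies entrywise SR to $H_rS_1AS_2H_n$. The diagonal sign matrices $S_1,S_2$ are drawn uniformly after each query and revealed with the answer.

**Proposition 4.6 (Randomized Hadamard transforms).** If (1) holds and $q^2r\sigma^2\ge CL\Delta\log^2(DN_*)$, this format also has sample complexity $\Theta((1+q^2r)N_*)$.

### 4.2 Theoretical results for Muon

The same critical width appears when gradients are exact and only the momentum is rounded.

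**Theorem 4.7 (Divergence).** Let $b\ge1$, and let $r=n\ge8\cdot4^b$ be a power of two. There is a nonnegative convex function $F$ with Lipschitz gradient such that the following holds. For every $\beta\in(3/4,1)$ and all step sizes $\eta_t\ge0$, Algorithm 1 with $G_t=\nabla F(W_t)$ and entrywise RN momentum satisfies
$$F(W_t)\ge1+\frac r2\sum_{i<t}\eta_i,\qquad\|\nabla F(W_t)\|_*\ge\frac{3r}2\qquad\text{for all }t.$$
All partial derivatives of $F$ are nonnegative everywhere.

Rounding preserves signs, so Adam never increases this $F$, whatever the precision of its states. For the three mantissa bits of FP8-E4M3, the theorem applies at width $512$.

The next bound shows that distortion controls the convergence of Muon.

**Theorem 4.8 (Convergence).** Let $Q_G,Q_M$ have distortions $\rho_G,\rho_M$. Put $\gamma=\rho_G/\sqrt B$ if $Q_G$ is unbiased, and $\gamma=\rho_G$ otherwise. Suppose that $\beta\in[0,1)$, $\gamma\le1/16$, $\beta\rho_M\le(1-\beta)/16$ and $(1-\beta)T\ge1$. Under Assumptions 4.1–4.3, the step size $\eta_t=\sqrt{(1-\beta)\Delta/(LT)}$ gives
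$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t)\|_*\le6\left(\sqrt{\frac{L\Delta}{(1-\beta)T}}+\frac\sigma{\sqrt B}+\gamma\sigma\right).$$

It remains to find a format with small distortion. By Theorem 4.4, it cannot be a basis format.

> **Algorithm 2 (Graded format).** Fix $b\ge0$ and $1\le k\le r$, and let $m_j=\lceil\log_4(k/j)\rceil_+$. Given $A$:
> 1. For $j<k$, round the $j$-th left singular vector $u_j$ entrywise to $m_j$ mantissa bits. Store the result $\hat u_j$.
> 2. Let $O$ be the $r\times r$ orthogonal factor in a deterministic full QR factorization of $[\hat u_1,\dots,\hat u_{k-1}]$, with $O=I$ if $k=1$.
> 3. Round row $j$ of $Z=O^\top A$ to $b+m_j$ mantissa bits. Store the result $\widehat Z$.
> 4. To decode, recompute $O$ and return $O\widehat Z$.

**Theorem 4.9 (Constant precision at every width).** The graded format has distortion $q\sqrt{2r/k}$, and it is unbiased if Step 3 uses SR. For $k=\lceil r/16\rceil$, it has distortion $6q$ and stores at most $17D/16$ numbers with at most $(b+1/6)D$ mantissa bits in total.

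Use this $k$, SR gradients with $b=0$, and momentum with $b=\lceil\log_2(96/(1-\beta))\rceil$ under either rounding rule. Then, for $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$, Algorithm 1 reaches accuracy $\epsilon$ with $O(N_*/(1-\beta))$ samples.

For fixed $\beta$, this matches the lower bound for exact gradients in Theorem 4.4. Appendix C shows that the exponents also cost only $O(1)$ bits per parameter, apart from one shared exponent per stored vector. The distortion bound gives a rule for trading rank against precision: quadrupling $k$ saves one mantissa bit.

## 5 Conclusion and Limitations

In spectral geometry, the cost of floating-point quantization is governed by $4^{-b}r$. When this quantity is large, no algorithm can recover the dimension-free complexity from gradients rounded in a fixed basis. A basis adapted to each matrix removes the penalty at a constant number of bits per parameter.

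**Limitations and Future Directions.** Our results are worst-case statements with unoptimized constants, and we report no experiments. The upper bounds use batches that grow as $\epsilon$ decreases. They also assume exact weights, batch averages and matrix factorizations, and the graded format needs a partial SVD for each quantization. The lower bounds cover fixed bases and randomized Hadamard transforms, but not every distribution over rotations. The minimax complexity with noise-free rounded gradients remains open.

## References

- An, K., et al. (2025). ASGO: Adaptive structured gradient optimization.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- Cutkosky, A., Mehta, H. (2020). Momentum improves normalized SGD. *ICML*.
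- Gordon, Y., Lewis, D. R. (1974). Absolutely summing operators and local unconditional structures. *Acta Math.* 133.
- Gupta, A., et al. (2025). Effective quantization of Muon optimizer states.
- Hinrichs, A., Prochno, J., Vybíral, J. (2017). Entropy numbers of embeddings of Schatten classes. *J. Funct. Anal.* 273.
- Huang, J., Schultheiss, P. (1963). Block quantization of correlated Gaussian random variables. *IEEE Trans. Commun. Syst.* 11.
- Hübler, F., Pethick, T., Sra, S. (2026). Free heavy-tailed lunch for Muon. arXiv:2606.14560.
- Jordan, K., et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- Kim, M. (2026). Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.
- Lasry, J.-M., Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.
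- Mayekar, P., Tyagi, H. (2020). Limits on gradient compression for stochastic optimization. arXiv:2001.09032.
- Milman, V., Schechtman, G. (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces.* Springer.
- Shen, W., et al. (2025). On the convergence analysis of Muon.
- Su, Y., Zhang, R., Liu, Z., Zhao, Y., Zhang, Z. (2026). MuonQ: Enhancing low-bit Muon quantization via directional fidelity optimization. arXiv:2605.11396.
- Tang, X., Li, J., Zou, D. (2025). A convergence analysis of adaptive optimizers under floating-point quantization. arXiv:2510.21314.
- Tao, H., Yu, D., Zou, D., Zhang, L. (2026). When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906.
- Topollai, K., Choromanska, A. (2026). Understanding quantization of optimizer states in LLM pre-training. arXiv:2603.16731.
- Tseng, A., Yu, T., Park, Y. (2025). Training LLMs with MXFP4.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
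- Wu et al. (2026). The GRASP method for low-bit Muon, as described in Su et al. (2026).
- Xu, C., et al. (2025). Pushing the limits of low-bit optimizers: A focus on EMA dynamics. arXiv:2505.00347.
- Zhang, J., Lin, T. (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

## Appendix: Proof Dependencies

Appendix A proves the lower bounds of Section 4.1. Lemmas A.1–A.3 supply the mask, the lock and the space for the counter. Lemma A.4 gives the properties of the hard function, and Lemma A.5 bounds the progress of any algorithm on it. Appendix B proves Theorem 4.8 and the upper bounds of Section 4.1. Appendices C and D prove Theorems 4.9 and 4.7.

## A Proof of the Lower Bounds

### A.1 Preliminaries

Write $\nu(A)=\|A\|_*/\sqrt r$, so that $\nu(A)\le\|A\|_F$. Let $\Gamma$ be a standard Gaussian $r\times n$ matrix. We use four known facts.

- **(T1)** (Lasry and Lions, 1986.) If $u:\mathbb R^d\to\mathbb R$ is bounded and 1-Lipschitz and $\delta>0$, there is a 1-Lipschitz $\tilde u$ with $|\tilde u-u|\le\delta$ whose gradient is $C/\delta$-Lipschitz.
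- **(T2)** (Dvoretzky–Milman; see Milman and Schechtman, 1986.) Let a norm on an $m$-dimensional Euclidean space be at most the Euclidean norm and have mean at least $1/4$ on the unit sphere. Then it is at least $1/8$ of the Euclidean norm on some subspace of dimension at least $cm$.
- **(T3)** (See Vershynin, 2018.) We have $\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt n$. By Jensen's inequality, the same holds for the orthogonal projection of $\Gamma$ onto any subspace. An $\ell$-Lipschitz function of a standard Gaussian vector falls $x$ below its mean with probability at most $e^{-x^2/(2\ell^2)}$.
- **(T4)** For any event $\mathcal E$ with $0<P_0(\mathcal E)<1$, data processing gives $P(\mathcal E)\le(\mathrm{KL}(P\|P_0)+1)/\log(1/P_0(\mathcal E))$. Also, $\mathrm{KL}(\mathrm{Ber}(x')\|\mathrm{Ber}(x))\le(x'-x)^2/(x(1-x))$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\operatorname{hub}(x)=\int_0^x\min\{v_+,1\}\,dv$. Fix the basis $(E_a)$ and let $d=\lceil D/64\rceil$.

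**Lemma A.1 (Mask).** There are a rank-one matrix $\Xi$ with $\|\Xi\|_*\le\sigma/2$ and a set $\mathcal S$ of $d$ indices with the following property. For $a\in\mathcal S$, the number $\langle\Xi,E_a\rangle$ lies in a cell of length $h_a\ge q\sigma/(16\sqrt D)$, at distance at least $h_a/8$ from its endpoints and its midpoint.

Identify $\mathcal V=\operatorname{span}\{E_a:a\in\mathcal S\}$ with $\mathbb R^d$. For $y\in\mathcal V$, define
$$s(y)=\frac1d\sum_{a\in\mathcal S}\sin(\sqrt d\,y_a),\qquad u(y)=\nu(\nabla s(y)).$$
Then $|s|\le1$, $|\partial_as|\le d^{-1/2}$, and $\nabla s$ is 1-Lipschitz.

**Lemma A.2 (Lock).** Let $\kappa=1/400$, and let $\theta$ be uniform on $[0,2\pi/\sqrt d)^d$. There is a function $\phi:\mathcal V\to[0,1]$ such that $\phi$ and $\nabla\phi$ are $C$-Lipschitz, $\phi=1$ wherever $u\le\kappa$, and for every $y$,
$$\mathbb E\,u(y-\theta)\ge4\kappa,\qquad\mathbb P(\phi(y-\theta)>0)\le e^{-c_0d}.$$
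Here $c_0=\kappa^2/(4\pi)$.

**Lemma A.3 (Counter space).** If $D\ge2$, there is a subspace $\mathcal K\subset\mathcal V^\perp$ of dimension at least $cD$ such that $\nu(Y+Z)\ge\|Z\|_F/8$ for all $Y\in\mathcal V$ and $Z\in\mathcal K$.

**The hard function.** Choose $J$ mutually orthogonal $p$-dimensional subspaces of $\mathcal K$, each identified with $\mathbb R^p$. For a matrix $X$, let $y,z_1,\dots,z_J$ be its projections onto $\mathcal V$ and these subspaces. Stage $j$ has two keys: $\theta_j$, distributed as in Lemma A.2, and $w_j$, uniform on $\{\pm p^{-1/2}\}^p$. All keys are independent.

Let $\psi(0)=0$ and $\psi'(x)=\min\{(|x|-1)_+,(7-|x|)_+\}$. Put $t_0=4$, and for $1\le j\le J$ define
$$t_j=\langle w_j,z_j\rangle\,\chi(\|z_j\|-8),\qquad R_j=\sum_{i\ge j}(|t_i|-1)_+^2,\qquad\omega_j=\chi(R_j)\big(1-\chi(|t_{j-1}|-2)\big).$$
Finally, set
$$f_0(y,t)=C_1\sum_{j=1}^J\psi(t_j)+\sum_{j=1}^J\omega_j\big[s(y-\theta_j)+\mu\,\phi(y-\theta_j)\,t_j\big],$$
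$$f(X)=f_0(y,t)+C_2\sum_{j=1}^J\operatorname{hub}(\|z_j\|-8),\qquad\Omega(X)=\sum_{j=1}^J\omega_j.$$
The weight $\omega_j$ selects the current key. Once $\phi(y-\theta_j)>0$, the gradient reveals $w_j$, and moving along $w_j$ selects the next key.

**Lemma A.4 (Hard function).** There are absolute constants $\mu,C_1,C_2,C_3,\ell,c_1>0$ such that, for all keys:

1. $\nabla f$ is $\ell$-Lipschitz in Frobenius norm, $\|\nabla f\|_F\le C\sqrt J$, $\|\nabla\Omega\|_F\le C_3$, and $f(0)-\inf f\le CJ$.
2. If $|t_J|<4$ at $X$, then $\nu(\nabla f(X))\ge c_1$.

**Truncation and leakage.** Let $f^{(j)},\Omega^{(j)}$ be obtained from $f,\Omega$ by replacing $t_i$ with $0$ for all $i\ge j$. Then
$$f^{(j)}=f^{(j)}_-+\bar\omega_j\,s(y-\theta_j),\qquad\bar\omega_j=1-\chi(|t_{j-1}|-2),$$
where $f_-^{(j)}$, $\bar\omega_j$ and $\Omega^{(j)}$ involve only keys of stages before $j$. In particular,
$$\|\nabla f^{(j)}-\nabla f_-^{(j)}\|_F\le C.\tag{2}$$
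We also have, at any point $X$,
$$\phi(y-\theta_j)=0\ \text{ and }\ \max_{i\ge j}|t_i|\le1\quad\Longrightarrow\quad(\nabla f,\nabla\Omega)=(\nabla f^{(j)},\nabla\Omega^{(j)}).\tag{3}$$
Indeed, $\psi$ and $(|\cdot|-1)_+^2$ vanish with their derivatives on $[-1,1]$. The weights $\omega_i$ with $i>j$ vanish near $X$. Finally, $\nabla\phi=0$ at every zero of the nonnegative function $\phi$.

A *channel* answers a query $X$ with a random response whose law is a fixed function of $(\nabla f(X),\nabla\Omega(X))$. It has *leakage* $I$ if the following holds for all $j$, $X$ and keys: the response computed from $(f^{(j)},\Omega^{(j)})$ has KL divergence at most $I$ from the response computed from $(f_-^{(j)},\Omega^{(j)})$.

**Lemma A.5 (Progress).** Let a channel have leakage $I$. Let $K\ge4$ be an integer with $KI\le cd$ and $\min\{p,d\}\ge C\log(JK)$. Then the output of any algorithm making at most $JK/4$ queries has $|t_J|\le1$ with probability at least $1/2$.

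### A.2 Proof of the lower bounds in Theorem 4.4

Set
$$F(W)=\alpha\lambda f(W/\lambda),\qquad\alpha=\frac{4\epsilon}{c_1\sqrt r},\qquad\lambda=\frac{r\alpha\ell}L.$$
Since $\|\cdot\|_*\le\sqrt r\|\cdot\|_F\le r\|\cdot\|_{\rm op}$, Assumption 4.2 holds with constant $r\alpha\ell/\lambda=L$. The initial gap is at most $C\alpha\lambda J\le CJ\epsilon^2/L$. Thus Assumption 4.3 holds for $J=\lfloor cL\Delta/\epsilon^2\rfloor$, which is at least $1$ by (1). By Lemma A.4,
$$|t_J|\le1\text{ at }W/\lambda\quad\Longrightarrow\quad\|\nabla F(W)\|_*\ge4\epsilon.\tag{4}$$
We now give two oracles and bound their leakage.

**Case I: any format.** Let $G=\nabla F(W)+\sigma\Gamma/(r\sqrt n)$. Assumption 4.1 holds with $\Sigma=(\sigma/r)I_r$. By (2), the Gaussian KL formula and data processing,
$$I\le C\alpha^2r^2n/\sigma^2\le Cd\epsilon^2/\sigma^2.$$

**Case II: SR with $q^2r\ge1$.** Let $\varsigma$ be a uniform sign and $\zeta$ an independent standard normal variable. Put
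$$G=\nabla F(W)+\varsigma\,\Xi+\tau\zeta\,(\nabla\Omega)(W/\lambda),\qquad\tau=\frac\sigma{2rC_3}.$$
The noise covariance is at most $\Xi\Xi^\top+\frac{\sigma^2}{4r^2}I_r$. Hence Assumption 4.1 holds with $\Sigma=(\Xi\Xi^\top)^{1/2}+\frac\sigma{2r}I_r$.

Fix $j$ and $X$. If $|t_{j-1}|<3$, then $\bar\omega_j$ vanishes near $X$, and the two response laws coincide. Otherwise all earlier weights vanish near $X$. In that case $\nabla f_-^{(j)}\in\mathcal K$ and $\nabla\Omega^{(j)}=\nabla\bar\omega_j\in\mathcal K$. Before rounding, the response computed from $f^{(j)}$ is
$$\varsigma\,\Xi+\underbrace{\alpha\bar\omega_j\nabla s(y-\theta_j)}_{\in\,\mathcal V}+\underbrace{\alpha\nabla f_-^{(j)}+\big(\alpha s(y-\theta_j)+\tau\zeta\big)\nabla\bar\omega_j}_{\in\,\mathcal V^\perp}.$$
The response computed from $f_-^{(j)}$ is the same with $s$ replaced by zero. Condition on $\varsigma$. The rounded coordinates inside and outside $\mathcal S$ are then independent.

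Outside $\mathcal S$, the two responses differ only through a scalar Gaussian whose mean is shifted by at most $\alpha$. This contributes at most $\alpha^2/(2\tau^2)\le Cr\epsilon^2/\sigma^2$ to the divergence.

A coordinate $a\in\mathcal S$ is shifted by at most $\alpha/\sqrt d$. By Lemma A.1 and (1),
$$\frac{\alpha}{\sqrt d\,h_a}\le\frac{128\alpha}{q\sigma}\le\frac{C\epsilon}{q\sqrt r\,\sigma}\le\frac1{16}.\tag{5}$$
The coordinate therefore stays in its cell. Its rounding is a Bernoulli variable whose unshifted parameter lies in $[1/8,7/8]$. By (T4), it contributes at most $C\epsilon^2/(q^2r\sigma^2)$. Since $r\le64d/r\le64d/(q^2r)$, the total is
$$I\le\frac{Cd\epsilon^2}{q^2r\sigma^2}.$$

**Conclusion.** Use Case II when $q^2r\ge1$ and Case I otherwise. In both cases, $K=\lfloor c(1+q^2r)\sigma^2/\epsilon^2\rfloor$ satisfies $KI\le cd$. Take $p=\lceil C\log(JK)\rceil$. With the constants in (1) chosen last, we have $K\ge4$, $Jp\le\dim\mathcal K$ and $d\ge C\log(JK)$.

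By Lemma A.5 and (4), any algorithm with at most $JK/4$ queries has $\mathbb E\|\nabla F(\widehat W)\|_*\ge2\epsilon$ on average over the keys. The same bound therefore holds for some fixed keys. Since $JK\ge c(1+q^2r)N_*$, the first lower bound follows. Case I alone, with $K=\lfloor c\sigma^2/\epsilon^2\rfloor$, gives $cN_*$ for every format. ∎

### A.3 Proof of the lower bound in Theorem 4.5

Let $y$ be the projection of $W$ onto $\mathcal V$, and put
$$F(W)=\alpha\lambda\,s(y/\lambda-\theta),\qquad G=\nabla F(W)+\varsigma\,\Xi,\qquad\alpha=\frac\epsilon{2\kappa\sqrt r},\qquad\lambda=\frac{r\alpha}L.$$
Assumptions 4.1 and 4.2 hold as above. The gap is at most $2\alpha\lambda=\epsilon^2/(2\kappa^2L)\le\Delta$.

The gradient has no coordinates outside $\mathcal S$. If $q\sqrt r\ge C\epsilon/\sigma$, the computation in (5) shows that it moves each coordinate in $\mathcal S$ by less than $h_a/8$. By Lemma A.1, $Q(G)=Q(\varsigma\Xi)$ at every query. The output is thus independent of $\theta$. Lemma A.2 gives $\mathbb E\|\nabla F(\widehat W)\|_*\ge4\kappa\alpha\sqrt r=2\epsilon$ on average over $\theta$, for any number of queries. ∎

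### A.4 Proof of the lower bound in Proposition 4.6

By Case I, we may assume $q^2r\ge1$. Use the function $F$ of Section A.2, built for the standard basis. The set of cell midpoints is invariant under doubling, so it contains some $x\in[\sigma/(2\sqrt D),\sigma/\sqrt D]$. Its cell has length $h\ge q\sigma/(4\sqrt D)$. Let
$$G=\nabla F(W)+\varsigma\,x\sqrt D\,e_1e_1^\top.$$
Assumption 4.1 holds, and every transformed entry of the noise equals $\pm x$.

Consider the channel that clips the transformed entries of $\nabla F$ to $[-h/4,h/4]$ before adding the noise and rounding. Given all signs, its entries are independent Bernoulli variables with parameters in $[1/4,3/4]$. Clipping is 1-Lipschitz, so (2) and (T4) bound the leakage by $C\alpha^2/h^2\le Cd\epsilon^2/(q^2r\sigma^2)$. Lemma A.5 applies as before, with $N=\lfloor JK/4\rfloor$.

Put $v=\log(32DN)$. Apply Hoeffding's inequality first to $S_2$ and then to $S_1$. With probability at least $1-4DNe^{-v}=7/8$, all transformed gradient entries in all $N$ queries have magnitude at most
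$$2v\|\nabla F\|_F/\sqrt D\le Cv\sqrt{L\Delta/(rD)}\le h/4.$$
The first inequality uses Lemma A.4, and the second uses the hypothesis of the proposition. On this event clipping has no effect. For the actual format, (4) then gives $\mathbb E\|\nabla F(\widehat W)\|_*\ge(\frac12-\frac18)4\epsilon>\epsilon$. ∎

### A.5 Proof of Lemma A.1

Let $v\in\{\pm1\}^r$ and $v'\in\{\pm1\}^n$ be independent and uniform, and put $X_a=v^\top E_av'$. Then $\mathbb EX_a^2=1$ and
$$\mathbb EX_a^4\le3\,\mathbb E\|E_a^\top v\|^4\le3\big(1+2\|E_aE_a^\top\|_F^2\big)\le9.$$
The Paley–Zygmund inequality gives $\mathbb P(|X_a|\ge1/2)\ge1/16$. Fix $v,v'$ for which at least $D/16$ indices satisfy $|X_a|\ge1/2$.

Let $\Xi=2^{-U}\sigma\,vv'^\top/(2\sqrt D)$, with $U$ uniform on $[0,1]$. Then $\|\Xi\|_*\le\sigma/2$. Each selected coordinate has magnitude at least $\sigma/(8\sqrt D)$, which gives the bound on $h_a$.

The significand of each selected coordinate has density $1/(x\ln2)\ge1/2$ on $[1,2)$. The significands satisfying the distance condition have Lebesgue measure $1/2$. Each selected index therefore satisfies it with probability at least $1/4$. Some value of $U$ leaves at least $d$ such indices. ∎

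### A.6 Proof of Lemma A.2

The coordinates of $Y=\nabla s(y-\theta)$ are independent, symmetric and bounded by $d^{-1/2}$. The contraction principle, the comparison of Rademacher with Gaussian sums, and (T3) give
$$\mathbb E\|Y\|_{\rm op}\le\sqrt{\pi/(2d)}\cdot2\sqrt n=\sqrt{2\pi n/d}.$$
Since $\|Y\|_F\le1$, we have $\mathbb E\|Y\|_F\ge\mathbb E\|Y\|_F^2=1/2$. From $\|Y\|_F^2\le\|Y\|_*\|Y\|_{\rm op}$ and Cauchy–Schwarz, $1/4\le\mathbb E\|Y\|_*\,\mathbb E\|Y\|_{\rm op}$. Hence
$$\mathbb E\,\nu(Y)\ge\tfrac14\sqrt{d/(2\pi D)}\ge4\kappa.$$

The function $u$ is bounded and 1-Lipschitz. Applying the normal distribution function coordinatewise represents $\theta$ as a $\sqrt{2\pi/d}$-Lipschitz image of a standard Gaussian vector. By (T3), $\mathbb P(u(y-\theta)\le3\kappa)\le e^{-c_0d}$.

Take $\tilde u$ from (T1) with $\delta=\kappa/2$, and put $\phi=\chi(\tilde u/\kappa-1/2)$. Then $\phi=1$ where $u\le\kappa$, and $\phi=0$ where $u\ge3\kappa$. The Lipschitz bounds follow from the chain rule. ∎

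### A.7 Proof of Lemma A.3

The space $\mathcal V^\perp$ has dimension $m\ge D/2$. On it, $\bar\nu(Z)=\min_{Y\in\mathcal V}\nu(Y+Z)$ is a norm bounded by $\|Z\|_F$. Since $\|Z\|_F^2=\langle Z,Y+Z\rangle$ for all $Y\in\mathcal V$, we have $\|Z\|_F^2\le\sqrt r\,\bar\nu(Z)\|Z\|_{\rm op}$.

For a standard Gaussian $Z$ in $\mathcal V^\perp$, Cauchy–Schwarz and (T3) give
$$\frac{\mathbb E\bar\nu(Z)}{\mathbb E\|Z\|_F}\ge\frac{\mathbb E\|Z\|_F}{2\sqrt D}\ge\frac{\sqrt{2m/\pi}}{2\sqrt D}\ge\frac14.$$
The left side is the spherical mean of $\bar\nu$, so (T2) applies. ∎

### A.8 Proof of Lemma A.4

**Part 1.** Choose $\mu\in(0,1]$ with $\mu\sup\|\nabla\phi\|\le\kappa/4$. The support of $\omega_j$ lies in the closed set $\{R_j\le2,\ |t_{j-1}|\ge3\}$. These sets are pairwise disjoint, because $j<j'$ and $|t_{j'-1}|\ge3$ imply $R_j\ge4$. Near any point, at most one $\omega_j$ is therefore nonzero.

On $\{R_j<3\}$ we have $|t_j|\le3$ and $\|\nabla_tR_j\|=2\sqrt{R_j}\le4$, and $\nabla_tR_j$ is 2-Lipschitz. Consequently, the second sum in $f_0$ has value, gradient and gradient Lipschitz constant bounded by an absolute constant $C'$. Set $C_1=C'+1$. Then $\nabla f_0$ is $C$-Lipschitz, $|f_0|\le CJ$, $\|\nabla_yf_0\|\le C$ and $\max_j|\partial_{t_j}f_0|\le C$.

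Each map $z_j\mapsto t_j$ has first and second derivatives bounded by $C$. Choose $C_2$ so that $|\partial_{t_j}f_0|\,\|\nabla t_j\|\le C_2-1$ everywhere. The blocks $z_j$ are orthogonal, so between two points the vector $(\partial_{t_j}f_0\,\nabla t_j)_j$ changes by at most
$$C\|\nabla f_0(y,t)-\nabla f_0(y',t')\|+C\|z-z'\|.$$
The last sum in $f$ is nonnegative and vanishes at $0$. Its gradient is $C$-Lipschitz and has norm at most $C_2$ in each block. These bounds give Part 1.

**Part 2.** If some $\|z_i\|\ge9$, the choice of $C_2$ gives $\|\nabla_zf\|\ge1$.

Suppose instead that all $\|z_i\|<9$. Then $\nabla_{z_i}f$ is $(\partial_{t_i}f_0)w_i$ plus a multiple of $z_i$, and this multiple is zero unless $\|z_i\|>8$. If $\|z_i\|>8$ and $|t_i|<4$, the component of $w_i$ orthogonal to $z_i$ has norm at least $1/2$. Thus
$$|t_i|<4\quad\Longrightarrow\quad\|\nabla_{z_i}f\|\ge\tfrac12|\partial_{t_i}f_0|.\tag{6}$$
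Let $j-1\ge0$ be the largest index with $|t_{j-1}|\ge4$. Then $j\le J$. For all $i\ge j$, (6) applies and $\psi'(t_i)=(|t_i|-1)_+$.

If $R_j>1$, the vector $(\partial_{t_i}f_0)_{i\ge j}$ has norm at least $C_1-C'=1$. Hence $\|\nabla_zf\|\ge1/2$.

If $R_j\le1$, then $\omega_j$ takes its maximum value $1$, so $\nabla\omega_j=0$. Also $|t_j|\le2$, and
$$\partial_{t_j}f_0\ge\mu\,\phi(y-\theta_j),\qquad\nabla_yf=\nabla s(y-\theta_j)+\mu t_j\nabla\phi(y-\theta_j).$$
When $u(y-\theta_j)\le\kappa$, the first relation gives $\|\nabla_zf\|\ge\mu/2$. Otherwise the second gives $\nu(\nabla_yf)\ge\kappa/2$.

In every case, either $\|\nabla_zf\|\ge\mu/2$ or $\nu(\nabla_yf)\ge\kappa/2$. Lemma A.3 gives $\|\nabla_zf\|\le8\nu(\nabla f)$, and the triangle inequality then gives $\nu(\nabla_yf)\le9\nu(\nabla f)$. We may take $c_1=\min\{\mu/16,\kappa/18\}$. ∎

### A.9 Proof of Lemma A.5

Condition on the algorithm's random seed, and count its output as a final query. There are at most $JK/2$ queries in total.

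**An auxiliary process.** Keep a pointer $j$, initially $1$. At a query, increase $j$ by one if $\phi(y-\theta_j)>0$. Stop if $j=J+1$. Otherwise answer from $(f^{(j)},\Omega^{(j)})$, using the updated pointer.

Call a query made at pointer value $j$ *lucky* if $\max_{i\ge j}|t_i|>1$, or if $j<J$ and $\phi(y-\theta_{j+1})>0$. By (3), the real and auxiliary processes can be coupled to agree until a lucky query occurs or the auxiliary process stops.

When such a query is made, the keys $w_j,\dots,w_J$ and $\theta_{j+1}$ have not been used, so they are independent of it. Since $t_i=0$ unless $\|z_i\|\le10$, Hoeffding's inequality and Lemma A.2 bound its probability of being lucky by $2Je^{-p/200}+e^{-c_0d}$. By the assumption on $p$ and $d$, the probability of any lucky query is at most $1/4$.

**Duration of a stage.** Extend the algorithm by arbitrary further queries. Call stage $j$ *short* if the pointer reaches $j$ and leaves it within the next $K$ queries.

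Condition on the keys of earlier stages and on the history up to the arrival at $j$, before the next response is drawn. The key $\theta_j$ is still uniform. Let $P$ be the joint law of $\theta_j$ and the next $K$ responses when the pointer is frozen at $j$. Let $P_0$ be the same law with $f_-^{(j)}$ in place of $f^{(j)}$. The chain rule gives $\mathrm{KL}(P\|P_0)\le KI$.

Let $\mathcal E$ be the event that one of the next $K$ queries has $\phi(y-\theta_j)>0$. Freezing the pointer has no effect before this happens, so $P(\mathcal E)$ is the conditional probability that the stage is short. Under $P_0$ the queries are independent of $\theta_j$, so $P_0(\mathcal E)\le Ke^{-c_0d}\le e^{-c_0d/2}$. By (T4),
$$P(\mathcal E)\le\frac{2(KI+1)}{c_0d}\le\frac18.$$

**Conclusion.** The expected number of short stages is at most $J/8$. Stopping within $JK/2$ queries requires at least $J/2$ short stages, which has probability at most $1/4$ by Markov's inequality. With probability at least $1/2$, the process neither stops nor has a lucky query. On that event the real output has $|t_J|\le1$. ∎

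## B Proof of Theorem 4.8

### B.1 Preliminaries

If a random matrix satisfies $\mathbb EZZ^\top\preceq\Sigma^2$, then $\mathbb E\|Z\|_*^2\le(\operatorname{tr}\Sigma)^2$. For invertible $\Sigma$, this follows from $\|Z\|_*\le\|\Sigma^{1/2}\|_F\|\Sigma^{-1/2}Z\|_F$. In general, replace $\Sigma$ by $\Sigma+xI_r$ and let $x\downarrow0$.

Condition on $W_t$. The average of the $B$ noise matrices then has expected nuclear norm at most $\sigma/\sqrt B$. Each rounding error has root mean square Frobenius norm at most $\rho_G(\sigma+\|\nabla F(W_t)\|_*)/\sqrt r$. These errors are independent, and they are centered if $Q_G$ is unbiased. Put $a_t=\mathbb E\|\nabla F(W_t)\|_*$ and $v=\sigma/\sqrt B+\gamma\sigma$. In both cases,
$$\mathbb E\|G_t-\nabla F(W_t)\|_*\le v+\gamma a_t.\tag{7}$$

### B.2 Detailed Proof

We follow the usual analysis of normalized momentum (Cutkosky and Mehta, 2020; Shen et al., 2025). Let $e_t=\mathbb E\|M_t-\nabla F(W_t)\|_*$, and let $\bar a,\bar e$ be the averages over $0\le t<T$. Write $\eta$ for the step size and put $x=\sqrt{L\Delta/((1-\beta)T)}$. Then $\Delta/(\eta T)=L\eta/(1-\beta)=x$.

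We have $\langle\nabla F,\operatorname{polar}(M)\rangle\ge\|\nabla F\|_*-2\|M-\nabla F\|_*$. Summing the smoothness inequality gives
$$\bar a\le\frac\Delta{\eta T}+\frac{L\eta}2+2\bar e\le\frac32x+2\bar e.\tag{8}$$

The momentum rounding error has expected nuclear norm at most $\rho_M(e_{t-1}+a_{t-1})$. With (7), this gives $e_0\le v+\gamma a_0$ and
$$e_t\le\beta(1+\rho_M)e_{t-1}+\beta\rho_Ma_{t-1}+L\eta+(1-\beta)(v+\gamma a_t).$$
Summing and using the bounds on $\rho_M$ and $\gamma$ yields
$$\frac{15}{16}\bar e\le\frac{e_0}{(1-\beta)T}+x+v+\frac{\bar a}8\le2v+1.1x+\frac{\bar a}8.$$
The last step uses $(1-\beta)T\ge1$ and $a_0\le\sqrt{2L\Delta}$, which follows from smoothness. Substituting into (8) gives $\frac{11}{15}\bar a\le3.9x+4.3v$. Hence $\bar a\le6(x+v)$. ∎

### B.3 Upper bounds in Section 4.1

Take $\beta=0$ and $T=\lceil18^2L\Delta/\epsilon^2\rceil$, and output a uniformly random iterate. All formats in Section 4.1 have distortion $q\sqrt r$. For SR, take $B=\lceil18^2(1+q^2r)\sigma^2/\epsilon^2\rceil$. For RN with $q\sqrt r\le\epsilon/(18\sigma)$, take $B=\lceil18^2\sigma^2/\epsilon^2\rceil$. In both cases $\gamma\le1/18$, and each of the three terms in Theorem 4.8 contributes at most $\epsilon/3$. The number of samples is $BT$. ∎

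## C Proof of Theorem 4.9

**Distortion.** Let $s_1\ge\dots\ge s_r$ be the singular values of $A$. Let $P_i$ project onto the first $i$ columns of $O$, with $P_0=0$. We have $4^{-m_j}\le\min\{j,k\}/k$. For $j\le i<k$, the vector $\hat u_j$ lies in the range of $P_i$, so
$$\|(I-P_i)u_j\|^2\le\|u_j-\hat u_j\|^2\le j/k.$$
Writing $Z_j$ for the rows of $Z$, we obtain
$$\begin{aligned}\|O\widehat Z-A\|_F^2&\le\frac{q^2}k\sum_j\min\{j,k\}\|Z_j\|^2=\frac{q^2}k\sum_{i=0}^{k-1}\|(I-P_i)A\|_F^2\\&\le\frac{q^2}k\sum_{i=0}^{k-1}\Big(\sum_{j\le i}\frac jk s_j^2+\sum_{j>i}s_j^2\Big)\le\frac{2q^2}k\sum_jjs_j^2\le\frac{2q^2}k\|A\|_*^2.\end{aligned}$$
The last step uses $js_j\le\|A\|_*$. Under SR, $\mathbb E[O\widehat Z\mid O]=A$, so the format is unbiased.

**Storage.** The inequality $m_j>i$ holds exactly when $j<k/4^i$. Therefore
$$\sum_jm_j\le\sum_{i\ge0}(k-1)4^{-i}=\tfrac43(k-1).$$
For $k=\lceil r/16\rceil$, this is at most $r/12$. The format stores $D+r(k-1)\le17D/16$ numbers, with $bD+(n+r)\sum_jm_j\le(b+1/6)D$ mantissa bits. Its distortion is at most $\sqrt{32}\,q\le6q$.

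**Complexity.** The stated precisions give $\rho_G\le6$ and $\rho_M\le(1-\beta)/16$. Apply Theorem 4.8 with $B=\lceil108^2\sigma^2/\epsilon^2\rceil$ and $T=\lceil18^2L\Delta/((1-\beta)\epsilon^2)\rceil$, and output a uniformly random iterate. ∎

**Remark (Exponents).** For each nonzero vector $x\in\mathbb R^m$ to be stored, record the largest power of two $x_0\le\|x\|/\sqrt m$, and use uniformly spaced subnormal numbers below $x_0$. This at most doubles the bound on its squared rounding error and preserves unbiasedness. The distortion becomes $q\sqrt{6r/k}$. The exponents, measured from $x_0$, sum to at most $2\|x\|_1/x_0\le4m$. Writing them in unary costs $O(1)$ bits per entry on average.

## D Proof of Theorem 4.7

Let $\mathbf 1$ be the all-ones $r\times r$ matrix. Let $H'$ be a $\pm1$ Hadamard matrix of order $r/2$, and put
$$H=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes H'.$$
Then $H\mathbf 1=\mathbf 1H=0$ and $q\|H\|_*=qr\sqrt{r/2}\ge2r$. For all $x,x'>0$,
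$$\operatorname{polar}(x\mathbf 1+x'H)=P:=\mathbf 1/r+\operatorname{polar}(H).$$

Let $\operatorname{Hub}(x)=\operatorname{hub}(x)+\operatorname{hub}(-x)$, so that $\operatorname{Hub}(x)\ge|x|-1/2$. Define
$$\Phi(W)=\tfrac32\langle\mathbf 1,W\rangle+\operatorname{Hub}(1+q\langle H,W\rangle),\qquad F(W)=\operatorname{hub}(\Phi(W)+3).$$
The function $F$ is nonnegative and convex, and its gradient is Lipschitz. Its partial derivatives are nonnegative because $q\le1/2$.

On the ray $W=-vP$ with $v\ge0$,
$$\Phi(W)\ge-\tfrac32rv+q\|H\|_*v-\tfrac32\ge\tfrac12rv-\tfrac32.$$
So on this ray $F(W)\ge1+rv/2$ and $\nabla F(W)=\frac32\mathbf 1+qxH$ for some $x\in[-1,1]$. In particular, $\|\nabla F(W)\|_*\ge3r/2$.

At $W_0=0$ we have $x=1$. Thus $M_0=\frac32\mathbf 1+qH$ is representable and has polar factor $P$. Suppose that $W_t$ lies on the ray and $Q_M(M_{t-1})=M_0$. Then
$$M_t=\tfrac32\mathbf 1+qx'H,\qquad x'=\beta+(1-\beta)x\in(\tfrac12,1].$$
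Hence $Q_M(M_t)=M_0$ and $\operatorname{polar}(M_t)=P$. By induction, $W_t=-(\sum_{i<t}\eta_i)P$ for all $t$, and both bounds follow. ∎
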